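# SPPCSO: A Short Proof of the Estimation Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Single-Parametric Principal Component Selection Operator (SPPCSO) of Hu and Yang adds to the Lasso a quadratic penalty built from principal components. Their main theorem bounds its estimation error by $K\sqrt{q\log p/n}$, with high probability, under the restricted eigenvalue condition. We derive this bound from one elementary eigenvalue estimate and one inequality, which gives the cone condition and the rate together. The argument avoids two gaps in the original proof and reduces $K$ by the factor $15/28$. We also show that their second theorem, on selection consistency, is false as stated, and we prove a corrected version.

## 1 Introduction

Consider the linear model

$$y=X\beta^*+\varepsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix, $\varepsilon\sim N(0,\sigma^2I)$, and $\beta^*$ has $q$ nonzero entries.

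When $p$ is small and the predictors are nearly collinear, least squares can be stabilized by a quadratic penalty. Ridge regression gives all directions the same penalty weight. Single-parametric principal component regression lets the weight depend on the eigenvalue of the direction.

When $p$ is large, the usual tools are the Lasso of Tibshirani (1996), with penalty $\lambda\|\beta\|_1$, and the Elastic Net of Zou and Hastie (2005), with penalty $\lambda\|\beta\|_1+\mu\|\beta\|_2^2$. Bickel et al. (2009) bounded the Lasso error under a restricted eigenvalue (RE) condition on the cone $\|v_{S^c}\|_1\le3\|v_S\|_1$, where $S$ is the support of $\beta^*$. Analyses of an added quadratic term have used larger cones. Bunea (2008) replaced 3 by 4 for the Elastic Net, and Yang and Yang (2019) replaced it by 7 for their SACE estimator. Hebiri and van de Geer (2011) treated the general penalty $\lambda\|\beta\|_1+\mu\|J\beta\|_2^2$ on cones of the form $\|v_{\Theta^c}\|_1\le\varrho\|v_\Theta\|_2$, with $\Theta\supset S$ and $\varrho\ge4\sqrt q$.

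Hu and Yang (2026) introduced SPPCSO, which belongs to this last family. Their Theorem 1 assumes RE only on the cone with constant 3. Its conclusion, in the explicit form that ends their proof, is that with high probability

$$\|\hat\beta-\beta^*\|_2\le\frac{21\sqrt2\,\sigma}{2\kappa}\sqrt{\frac{q\log p}{n}}, \tag{2}$$

where $\kappa$ is the RE constant. We know of no other proof of this statement, and the results above do not contain it.

This note proves (2) with a smaller constant. The device of multiplying the optimality equation by the error is standard; see Koltchinskii et al. (2011) and Proposition 4 of Bellec and Tsybakov (2016). What we add is that the SPPCSO penalty is nearly scalar on $S$ and vanishes off $S$. Its bias therefore fits inside the Lasso's own cone, and no larger cone is needed.

Section 2 defines the estimator and compares the two arguments. Section 3 contains the proofs. Section 4 gives counterexamples that mark the limits of the statements; the proofs do not depend on them. Section 5 concludes.

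## 2 Method

The quantities $p\ge2$, $q\ge1$, $X$, $\beta^*$ and the tuning parameters may depend on $n$. In asymptotic statements $n,p\to\infty$. The columns satisfy $X_j^TX_j=n$. We write $C=X^TX/n$, and $\Lambda_{\min},\Lambda_{\max}$ for extreme eigenvalues.

### 2.1 The SPPCSO estimator

Write $X_S^TX_S=U\operatorname{diag}(d_1,\dots,d_q)U^T$, with $U$ orthogonal and $d_1\ge\dots\ge d_q$. For $\theta\in(0,1)$, put

$$P=U\operatorname{diag}\big(k(d_1),\dots,k(d_q)\big)U^T,\qquad 
k(d)=\begin{cases}\dfrac{d(1-\theta)}{d+\theta-1},&d\ge1,\\[6pt] 1/\theta-d,&d<1.\end{cases}$$

Let $Z^TZ$ equal $P$ on the $S\times S$ block and zero elsewhere. SPPCSO is any minimizer

$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\frac1{2n}\|Z\beta\|_2^2+\lambda\|\beta\|_1\Big\}. \tag{3}$$

Hu and Yang write $\theta\in(d_q,1)$. Under RE this interval is empty once $n\ge1/\kappa$, and their simulations search the whole unit interval. We therefore allow every $\theta\in(0,1)$.

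Set $\nu=\hat\beta-\beta^*$. By (1), the Karush–Kuhn–Tucker (KKT) condition for (3) is

$$\Big(C+\frac1nZ^TZ\Big)\nu=g-\lambda z,\qquad g=\frac1n\big(X^T\varepsilon-Z^TZ\beta^*\big), \tag{4}$$

for some $z$ with $|z_j|\le1$ and $z_j\hat\beta_j=|\hat\beta_j|$ for all $j$.

### 2.2 Comparison with the original argument

Hu and Yang split a difference of objective values into three terms, deduce a cone lemma, and then apply RE. The proof below differs in three ways.

1. It starts from (4), so there is no objective to expand and no separate cone lemma.
2. Their lemma gives the cone constant 7, while RE is assumed only for the constant 3. We reach 3 directly, because the bias $Z^TZ\beta^*$ vanishes off $S$.
3. They use $\|Pb\|_\infty\le\Lambda_{\max}(P)\|b\|_\infty$, which is false for general positive definite matrices. Lemma 1 shows that it holds for this particular $P$ up to a factor 2.

## 3 Error bound and variable selection consistency

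We begin with the eigenvalue estimate.

**Lemma 1.** *If $d_q\ge1+\sqrt q$, then $\|Pb\|_\infty\le2\Lambda_{\max}(P)\|b\|_\infty$ for all $b\in\mathbb R^q$.*

**Proof of Lemma 1.** Let $\tau=1-\theta$. The eigenvalues of $P-\tau I$ are $\tau^2/(d_i-\tau)\in[0,\tau/\sqrt q]$. Hence $\tau\le\Lambda_{\max}(P)$ and

$$\|Pb\|_\infty\le\tau\|b\|_\infty+\frac{\tau}{\sqrt q}\|b\|_2\le2\tau\|b\|_\infty.\qquad\square$$

**Theorem 1.** *Let $\lambda=3\sigma\sqrt{2\log p/n}$ and assume*

$$\Lambda_{\max}(Z^TZ/n)\,\|\beta^*\|_\infty\le\lambda/4. \tag{5}$$

*Assume that, for a constant $\kappa>0$,*

$$v^TCv\ge\kappa\|v\|_2^2\quad\text{whenever}\quad\|v_{S^c}\|_1\le3\|v_S\|_1. \tag{RE}$$

*Then, with probability tending to one, every solution of (3) satisfies*

$$\|\hat\beta-\beta^*\|_2\le\frac{15\lambda\sqrt q}{8\kappa}=\frac{45\sqrt2\,\sigma}{8\kappa}\sqrt{\frac{q\log p}{n}}.$$

*More precisely, the probability is at least $1-2p^{-17/64}$ for every $n\ge4/\kappa^2$.*

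**Proof of Theorem 1.** Applying (RE) to vectors supported on $S$ gives $d_q\ge n\kappa>0$, and so $q\le n$. Thus $d_q\ge2\sqrt n\ge1+\sqrt q$. By Lemma 1 and (5),

$$\|Z^TZ\beta^*\|_\infty/n\le\lambda/2. \tag{6}$$

Each $X_j^T\varepsilon/n$ is $N(0,\sigma^2/n)$. By the union bound, the event $E=\{\|X^T\varepsilon\|_\infty/n\le3\lambda/8\}$ fails with probability at most $2p\cdot p^{-81/64}$.

On $E$ we have $|g_j|\le7\lambda/8$ for $j\in S$, and $|g_j|\le3\lambda/8$ for $j\notin S$. Also $z_j\nu_j=|\nu_j|$ for $j\notin S$. Multiplying (4) by $\nu^T$ and dropping $\|Z\nu\|_2^2/n$ gives

$$0\le\nu^TC\nu\le\nu^T(g-\lambda z)\le\frac{5\lambda}8\big(3\|\nu_S\|_1-\|\nu_{S^c}\|_1\big). \tag{7}$$

The right side is therefore nonnegative, so (RE) applies to $\nu$. Hence

$$\kappa\|\nu\|_2^2\le\frac{15}8\lambda\|\nu_S\|_1\le\frac{15}8\lambda\sqrt q\,\|\nu\|_2.\qquad\square$$

This completes the proof of (2), whose right side equals $28\lambda\sqrt q/(8\kappa)$. The growth condition $p=O(\exp(n^{c_1}))$ of Hu and Yang was not used, and RE was needed only at the true support. We add three remarks on scope.

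*Small samples.* Condition (5) and the lower bound on $n$ serve only to give (6). Whenever (6) holds, the conclusion is valid for every $n$ and $\theta$, including $d_q<\theta<1$. Without (6) it can fail for small $n$ (Example 2).

*The initial Lasso.* The algorithm of Hu and Yang builds $Z$ from the support of an initial Lasso fit, which their proof takes to be selection consistent. When that support equals $S$, the resulting estimator is (3). Theorem 1 thus applies to it after adding the Lasso's selection error probability to the failure probability.

*The confidence level.* Hu and Yang state no rate for the probability, but they condition on $\|X^T\varepsilon\|_\infty/n\le\lambda/2$, which has probability at least $1-2p^{-5/4}$. Bound (2) does not hold at every point of that event (Example 1). It does hold at that confidence level, by Gaussian concentration, an idea we take from Bellec and Tsybakov (2016).

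To see this, recall the Gaussian isoperimetric inequality (Borell 1975): if $\mathbb P(\varepsilon\in A)\ge1/2$, then $\mathbb P\{\operatorname{dist}(\varepsilon,A)>\sigma t\}\le e^{-t^2/2}$ for $t>0$. For $p\ge256$ we have $\mathbb P(E)\ge1/2$. So, with probability at least $1-p^{-9/4}$, the vector $\varepsilon$ is within distance $\sqrt n\lambda/2$ of a point of $E$. Put $x=\|X\nu\|_2/\sqrt n$ and $\Delta=\|\nu_{S^c}\|_1-3\|\nu_S\|_1$. By Cauchy–Schwarz, (7) becomes

$$x^2\le\lambda x/2-5\lambda\Delta/8.$$

- If $\Delta\le0$, then (RE) gives $-\Delta\le3x\sqrt{q/\kappa}$. Hence $\sqrt\kappa\|\nu\|_2\le x\le\lambda/2+\frac{15}8\lambda\sqrt{q/\kappa}$.
- If $\Delta>0$, then $x\le\lambda/2$ and $\Delta\le\lambda/10$. Increasing one $|\nu_j|$, $j\in S$, by $\Delta/3$ gives a longer vector that lies in the cone. Hence $\sqrt\kappa\|\nu\|_2\le x+\Delta/3\le\lambda$.

Since $\kappa\le1\le q$, both cases give $\|\nu\|_2\le19\lambda\sqrt q/(8\kappa)$, which is again stronger than (2).

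We now turn to selection. Let $C_{11}=X_S^TX_S/n$, $C_{21}=X_{S^c}^TX_S/n$ and $b_1=\min_{j\in S}|\beta_j^*|$. Theorem 2 of Hu and Yang asserts sign consistency under their conditions (C1)–(C4). These require:

- Gaussian errors;
- $\Lambda_{\min}(C_{11}+P/n)$, $\Lambda_{\max}(C_{11})$ and $\Lambda_{\max}(P)$ bounded away from $0$ and $\infty$;
- $q=O(\exp(n^{c_2}))$ for some $0<c_2<1$, and $\log q/(nb_1^2)\to0$.

None of these involves $C_{21}$, and the assertion is false (Example 3). The repair needs an irrepresentable condition, as in Zhao and Yu (2006) and Jia and Yu (2010). The proof below is their standard construction; see also Wainwright (2009).

**Theorem 2.** *Let $\lambda>0$, $0<\eta<1$ and $V=X_S^TX_S+P$, with $\Lambda_{\min}(V/n)\ge N_1>0$. Put $s=\operatorname{sgn}(\beta_S^*)$ and $\delta=V^{-1}(P\beta_S^*+n\lambda s)$. If*

$$\|\delta\|_\infty\le b_1/2\qquad\text{and}\qquad\|C_{21}\delta\|_\infty\le(1-\eta)\lambda,$$

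*then $\hat\beta$ is unique and $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$, except with probability at most*

$$2q\exp\Big(-\frac{nN_1b_1^2}{8\sigma^2}\Big)+2p\exp\Big(-\frac{n\eta^2\lambda^2}{2\sigma^2}\Big).$$

**Proof of Theorem 2.** Set $\tilde\beta_S=V^{-1}(X_S^Ty-n\lambda s)$ and $H=I-X_SV^{-1}X_S^T$. Then

$$\tilde\beta_S=\beta_S^*-\delta+V^{-1}X_S^T\varepsilon,\qquad 
w:=\frac1nX_{S^c}^T(y-X_S\tilde\beta_S)=C_{21}\delta+\frac1nX_{S^c}^TH\varepsilon. \tag{8}$$

Since $X_S^TX_S\preceq V$, we have $V^{-1}X_S^TX_SV^{-1}\preceq V^{-1}$ and $0\preceq H\preceq I$. The coordinates of the two noise terms in (8) therefore have variances at most $\sigma^2/(nN_1)$ and $\sigma^2/n$, respectively. By the union bound, $\operatorname{sgn}(\tilde\beta_S)=s$ and $\|w\|_\infty<\lambda$ outside an event of the stated probability.

In that case $(\tilde\beta_S,0)$ satisfies (4) with $z=(s,w/\lambda)$. By strict convexity of the squared norm, all minimizers share $X\hat\beta$ and $Z\hat\beta$, and hence share $z$. They all vanish off $S$, because $|z_j|<1$ there. They then coincide, because $V$ is invertible. $\square$

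For fixed $N_1$, $\sigma$ and $\eta>1/3$, and for the $\lambda$ of Theorem 1, the failure probability tends to zero when $\log(2q)/(nb_1^2)\to0$.

## 4 Counterexamples

Throughout, $\lambda$ is as in Theorem 1 and

$$\Gamma(a)=\begin{pmatrix}1&a^T\\a&I\end{pmatrix}.$$

In Examples 1 and 3 we take $p=n$, $C=\Gamma(a)$, $S=\{1\}$ and $\theta=1/2$. Then $\rho:=P/n=1/(2n-1)$. We set $\beta_1^*=\lambda/(4\rho)$, so that (5) holds.

*Example 1 (the bound is not deterministic given $\|X^T\varepsilon\|_\infty/n\le\lambda/2$).* Let $n\ge50$. Let the first ten entries of $a$ equal $\alpha=\sqrt{(1-\rho)/10}\in(0.31,0.32)$, and let the rest be zero.

For $v\in\mathbb R^p$ put $x=\|v_{S^c}+v_1a\|_2$, so that $v^TCv=\rho v_1^2+x^2$. If $\|v\|_1\le4\|v\|_\infty$, then

$$4.1|v_1|-\sqrt{10}\,x\le\|v\|_1\le4(|v_1|+x).$$

Thus $|v_1|\le80x$ and $\|v\|_2\le2|v_1|+x\le161x$. So RE holds with $\kappa=161^{-2}$ for every support of size one.

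Since $X$ is invertible, we may choose $\varepsilon$ with $X^T\varepsilon/n=\frac\lambda2(-1,\mathbf 1_{10},0)$. Put $t=(7/4-5\alpha)\lambda/(2\rho)$, which lies between $0.075\lambda/\rho$ and $0.1\lambda/\rho$. The vector

$$\hat\beta=\big(\beta_1^*-t,\ (t\alpha-\lambda/2)\mathbf 1_{10},\ 0\big)$$

has eleven positive entries and satisfies (4) with $z=(\mathbf 1_{11},0)$. Its error is at least $t\ge0.075(2n-1)\lambda$, which violates (2) for large $n$.

*Example 2 (the bound can fail when $n$ is small relative to $1/\kappa$).* Fix $q=10001$, $m=100q$, $p=q+m$ and $n=p-1$. For $0\le t\le1/2$, choose $X_S$ with

$$C_{11}=\Gamma(a),\qquad a=-\Big(1-\frac{1-t}{n}\Big)\frac{\mathbf 1_{q-1}}{100}.$$

Then $d_q=1-t$, with unit eigenvector $u=(1,\mathbf 1_{q-1}/100)/\sqrt2$. All other $d_i$ are at least $n$.

Let $W_1,\dots,W_m$ be the vertices of a centered regular simplex, of norm $\sqrt n$ and orthogonal to the columns of $X_S$. Set $X_{q+j}=(X_1+\sqrt{63}\,W_j)/8$. For every $t$, the kernel of $X$ is spanned by $v=e_1-(8/m)\mathbf 1_{S^c}$. We have $\|v\|_1=9$, and any $q$ coordinates contribute at most $1.08$ to this norm. By compactness, RE holds for all supports of size at most $q$, with a $\kappa>0$ independent of $t$. This remains true with cone constant 7.

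For $t>0$ take $\theta=1-t^2\in(d_q,1)$. Put $L=\Lambda_{\max}(P)$ and $\beta_S^*=n\lambda\mathbf 1_q/(4L)$, so that (5) holds. As $t\to0$, we have $k(d_q)=t+O(t^2)$, while the other $k(d_i)$ are at most $2t^2$. Hence $L\to0$, $P/L\to uu^T$, and

$$(P\beta_S^*)_1/n\to101\lambda/8.$$

On the other hand, multiplying (4) by $v^T$ gives $|(P\hat\beta_S)_1|/n\le9\lambda$. For small $t$ and every $\varepsilon$, it follows that $\|\hat\beta-\beta^*\|_2\ge3n\lambda/L$. This tends to infinity while the right side of (2) stays fixed.

*Example 3 (conditions (C1)–(C4) do not give sign consistency).* Take $a=(0.9,0,\dots,0)^T$. Then $C\succeq0.1I$, $C_{11}=1$, $P=n/(2n-1)$ and $b_1\to\infty$. So (RE), (5) and (C1)–(C4) all hold.

By the KKT condition, correct signs force $\hat\beta_S=\tilde\beta_S$ and $\|w\|_\infty\le\lambda$ in (8). Here $\delta=5\lambda/(4(1+\rho))$, so the coordinate of $w$ belonging to the second predictor is

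$$\frac{9\lambda}{8(1+\rho)}+O_{\mathbb P}(n^{-1/2}).$$

Since $\sqrt n\lambda\to\infty$, we obtain $\mathbb P\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)\}\to0$.

For the Lasso, which is the case $P=0$ of (8), the same coordinate is $0.9\lambda+O_{\mathbb P}(n^{-1/2})$. The other coordinates are at most $3\lambda/8$ in absolute value on $E$, and $\tilde\beta_S>0$ with probability tending to one. The Lasso is therefore sign consistent here, so assuming a consistent initial Lasso does not rescue the assertion.

## 5 Conclusion

The SPPCSO error bound follows from Lemma 1 and the single inequality (7), under the hypotheses of Hu and Yang and with $15/28$ of their constant. Examples 1 and 2 show why it must be read as a high-probability statement for large $n$. Their selection theorem cannot be proved as stated, but it holds once the two conditions of Theorem 2 are added with a sufficient margin.

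## References

Bellec PC, Tsybakov AB (2016) Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675

Bickel PJ, Ritov Y, Tsybakov AB (2009) Simultaneous analysis of Lasso and Dantzig selector. Ann Stat 37:1705–1732

Borell C (1975) The Brunn–Minkowski inequality in Gauss space. Invent Math 30:207–216

Bunea F (2008) Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. Electron J Stat 2:1153–1194

Hebiri M, van de Geer S (2011) The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. Electron J Stat 5:1184–1226

Hu Y, Yang H (2026) SPPCSO: Adaptive penalized estimation method for high-dimensional correlated data. arXiv:2603.06251

Jia J, Yu B (2010) On model selection consistency of the Elastic Net when $p\gg n$. Stat Sin 20:595–611

Koltchinskii V, Lounici K, Tsybakov AB (2011) Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann Stat 39:2302–2329

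Tibshirani R (1996) Regression shrinkage and selection via the lasso. J R Stat Soc B 58:267–288

Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans Inf Theory 55:2183–2202

Yang Y, Yang H (2019) Smooth adjustment for correlated effects. arXiv:1901.05229

Zhao P, Yu B (2006) On model selection consistency of Lasso. J Mach Learn Res 7:2541–2563

Zou H, Hastie T (2005) Regularization and variable selection via the elastic net. J R Stat Soc B 67:301–320
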